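# Efficient Approximate Reconstruction of Wide Multilinear Formulas with Arbitrary Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta, Kayal and Lokam reconstruct random multilinear formulas in which every sum has two summands and every product splits its variables randomly and evenly. We ask whether the variable partitions can be hidden by using many summands, or by letting an adversary choose the partitions. For formulas over the reals with Gaussian leaves, we show that they cannot, provided that no summand carries more than $1/64$ of the variance of its sum. The depth, the fan-in of the sums, the partitions and the edge constants are otherwise arbitrary and unknown. Given blackbox access to such a formula of size $s$, our algorithm runs in time $(s/\varepsilon)^{O(1)}$ and outputs a multilinear circuit that is within $\varepsilon$ of the formula on all but an $\varepsilon$ fraction of the Boolean cube.

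The class contains formulas whose partial derivative matrices have full rank under every equipartition. In place of rank, the proof treats the hidden partitions as periods of $f(x)f(-x)$ and establishes a Parseval-type inequality over all $2^n$ partitions.

## 1 Introduction

We consider the task of recovering a succinct representation of a polynomial from its values at chosen points. Gupta, Kayal and Lokam [GKL11] studied this task for random multilinear formulas. Each of their sum gates computes $AB+CD$, and the two products split the variables along independent random partitions. The algorithm finds the four blocks of the common refinement by a rank test, and then separates the summands by fixing blocks.

This method needs the partitions to be few and in general position. Once a gate has much more than $\log n$ random partitions, their common refinement consists of single variables. An adversary could also make the partitions coincide, nearly coincide, or be very unbalanced. We ask:

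> *Can a multilinear formula with random leaves hide its partitions, if it may use many of them and choose them adversarially?*

We prove that over the reals it cannot, when all its sums are wide. A list of polynomial length containing the variable set of every non-negligible gate can be found in polynomial time. From that list the polynomial can be learned to any inverse polynomial accuracy.

Earlier efficient algorithms restrict the depth, the fan-in or the rank. In the worst case, they handle multilinear circuits of depth three or four with very small top fan-in [BSV20, PSV22], and polynomials with low-dimensional spaces of partial derivatives [BBB+00, KS06]. In the average case, Gupta, Kayal and Qiao [GKQ14] handle the complete alternating binary tree with random affine leaves. The framework of [KS19, GKS20] allows large top fan-in for shallow circuits by turning rank-based lower bounds into algorithms, and [CGK+24] extends it to noisy inputs.

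Hidden partitions have also been studied for quantum states. Bouland, Giurgică-Tiron and Wright [BGW24] locate a cut across which a state is exactly a product, and [SKZ+26] gives heuristics for approximate cuts. Cohen [Coh26] learns the tree of a single gapped tree tensor network. In our setting many crossing cuts are present at once, and each may account for only an inverse polynomial part of the norm.

To our knowledge, this is the first polynomial time algorithm for a distribution on multilinear formulas with unbounded depth, unbounded sum fan-in and adversarial partitions. It also works where the rank criterion behind Raz's lower bound [Raz09] sees no difference between the formula and a generic polynomial (Proposition 2.3).

The result does not subsume [GKL11]. That work gives an exact formula over a large finite field, while we give an approximating circuit over $\mathbb R$, and we do not cover fan-in two.

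## 2 Definitions and Main Result

As in [GKL11], sums alternate with binary products, and all summands of a sum use the same variables. We leave the product gates implicit.

**Definition 2.1 (Skeletons).** A *skeleton* is a rooted tree in which each node $v$ has a nonempty *scope* $X_v\subseteq[n]$, subject to the following.

1. The root has scope $[n]$, and $v$ is a leaf exactly when $|X_v|=1$.
2. The children of an internal node $v$ come in pairs $\{u,\bar u\}$ with $X_v=X_u\sqcup X_{\bar u}$. We call $\bar u$ the *partner* of $u$.
3. Each pair has a real constant $c_u=c_{\bar u}\ne0$, and $\sum c_u^2=1$ over the pairs of each internal node.

The *size* is the number of nodes. The skeleton is *wide* if $c_u^2\le1/64$ for all pairs.

Condition 3 is a normalization, obtained by rescaling gates. With equal constants, wide means that each sum has at least 64 summands.

**Sampling Method** $\texttt{SAMPLE}(\mathcal S)$, for a skeleton $\mathcal S$:

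*Step 1:* At a leaf $v$ with scope $\{t\}$, put $f_v=(\xi_v+\xi'_vx_t)/\sqrt2$, with independent standard Gaussians $\xi_v,\xi_v'$.

*Step 2:* At an internal node $v$, put
$$f_v=\sum_{\text{pairs }\{u,\bar u\}\text{ of }v}c_u\gamma_u\,f_uf_{\bar u}.$$
Each multiplier $\gamma_u=\gamma_{\bar u}$ is either $1$ or an independent standard Gaussian, as specified in advance.

*Step 3:* Return the polynomial $f$ at the root.

If all multipliers are $1$, only the leaves are random. Gaussian multipliers give random edge constants, in the style of [GKL11].

**Theorem 2.2.** *There is a randomized algorithm with the following guarantee. Let $\mathcal S$ be any wide skeleton of size at most $s$, let $f\leftarrow\texttt{SAMPLE}(\mathcal S)$, and let $0<\varepsilon<1/2$. Given $n,s,\varepsilon$ and blackbox access to $f$ on $\{\pm1\}^n$, the algorithm runs in time $(s/\varepsilon)^{O(1)}$. With probability at least $1-\varepsilon$, over $f$ and its own coins, it outputs a syntactic multilinear circuit computing a polynomial $g$ with*
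$$\Pr_{x\in\{\pm1\}^n}\big[\,|g(x)-f(x)|>\varepsilon\,\big]\le\varepsilon .$$

The exponent is an absolute constant. The scale of the error is the natural one, since $\mathbb Ef(x)^2=1$ and $|f(x)|\ge1/16$ with probability at least $1/2$. Each coefficient of $f$ has variance $2^{-n}$, so searching for large Fourier coefficients does not help.

If the leaves were adversarial too, wide skeletons of size $s\cdot n^{O(1)}$ would compute every syntactic multilinear formula of size $s$. To see this, supply missing variables by factors set to $1$, pad sums with summands set to $0$, and absorb scalars into the leaves. Even with random leaves, rank need not reveal any partition.

**Proposition 2.3.** *For every $n\ge2$ that is a power of two, there is a wide skeleton of size $n^{O(\log n)}$ for which, almost surely, the partial derivative matrix of $f$ has rank $2^{n/2}$ under every equipartition of the variables. This remains true when further summands are added to any of its sums.*

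## 3 Basic Idea and Approach

**Recognizing a partition.** A gate with scope $Y$ contributes a term $F(y)K(z)$ to $f$, where $y$ and $z$ are the variables inside and outside $Y$. One might look for a large singular value of the partial derivative matrix. But moving a variable across the cut changes the top singular value by a factor of at most $\sqrt2$, so too many nearby sets would pass.

We use a more rigid test. If $f=F(y)K(z)$, then $f(x)f(-x)$ is unchanged when all the variables of $Y$ are negated. We therefore measure the autocorrelation of $f(x)f(-x)$ at $Y$. Viewing a product cut as a hidden symmetry is an idea of [BGW24], where the symmetry is a swap between copies of a state.

**Listing the partitions.** The main observation is that the squares of these autocorrelations, summed over all $2^n$ sets, have bounded expectation. Few sets can therefore pass the test. We find them by a prefix search in the manner of Goldreich–Levin [GL89] and Kushilevitz–Mansour [KM93].

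**Building the circuit.** We never decide which listed sets are real scopes. For each listed $Y$ we take random restrictions $f(\cdot,z)$ and fit them by products of polynomials already built for smaller sets. Restrictions play a similar role in [BBB+00, KS06], but here they usually cannot be fitted well. The fit is linear, however, and the particular combination of restrictions that approximates a true gate is fitted well.

## 4 Preliminaries and Notation

We write $\mathbb E_x$ for the average over $\{\pm1\}^n$, and $\mathbb E$ for expectation over the random choices. Put $\|G\|_r=(\mathbb E_x|G|^r)^{1/r}$ and $\|G\|=\|G\|_2$. These norms are multiplicative on functions of disjoint variables. The geometric mean $\operatorname{gm}(G)=\exp\mathbb E_x\ln|G|$ satisfies, by Jensen's inequality,
$$(\mathbb E_x|G|^{-1/2})^{-2}\le\operatorname{gm}(G)\le\|G\|.\tag{1}$$
For $P\subseteq[n]$, the point $x^P$ is $x$ with the coordinates in $P$ negated.

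**Lemma 4.1 (Isserlis).** *For centered jointly Gaussian $Z_1,\dots,Z_{2r}$, we have $\mathbb E\prod_i Z_i=\sum_M\prod_{\{i,j\}\in M}\mathbb EZ_iZ_j$, where $M$ ranges over the perfect matchings of the indices.*

"Polynomial" always means $(s/\varepsilon)^{O(1)}$. Note that $n\le s$. We fix
$$\eta=\frac{\varepsilon}{10},\qquad \delta=\frac{\eta\varepsilon^2}{40s^2},\qquad \theta=\Big(\frac{\eta\varepsilon^2}{4s}\Big)^3 .$$

## 5 Reconstructing Wide Multilinear Formulas

### 5.1 Structural Properties of Wide Formulas

The lemmas of this subsection and the next are proved in Appendix A.

**Lemma 5.1.** *For every node $v$ and all points $x,x'$:*

1. *$\mathbb Ef_v(x)f_v(x')$ is $1$ if $x,x'$ agree on $X_v$, and $0$ otherwise.*
2. *$\mathbb Ef_v(x)^4\le4$, $\ \mathbb Ef_v(x)^8\le500$ and $\mathbb E|f_v(x)|^{-1/2}\le100$.*

Let $w_0,\dots,w_d=w$ be the path from the root to a node $w$ of depth $d=d(w)$, and put $e_i=c_{w_i}\gamma_{w_i}$. Define the *weight* and the *contribution* of $w$ by
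$$p_w=\prod_{i=1}^dc_{w_i}^2\le64^{-d},\qquad U_w=e_1\cdots e_d\;f_{\bar w_1}\cdots f_{\bar w_d}\;f_w .$$
The factors of $U_w$ are independent, and their scopes partition $[n]$. Thus $\mathbb E\|U_w\|^2=p_w$. The remainder $f-U_w$ does not depend on the random choices defining $f_w$. Call $w$ *heavy* if $p_w\ge\theta$, and *light* otherwise. The partner and the ancestors of a heavy node are heavy.

For a proper ancestor $a=w_i$ of $w$, put
$$F_{a,w}=f_{\bar w_{i+1}}\cdots f_{\bar w_d},\qquad e_{a,w}=e_{i+1}\cdots e_d,\qquad K_{a,w}=U_w/F_{a,w}.$$
We call $F_{a,w}$ a *piece* of $w$. Its scope is $X_a\setminus X_w$, and $K_{a,w}$ is a polynomial in the other variables. There are at most $s^2$ pieces. For each non-root $v$, the polynomial $f_v$ is a piece of $\bar v$.

**Lemma 5.2.** *There is a polynomial bound $B\ge1$ such that the following hold with probability at least $1-\eta$.*

1. *$\|f\|_8\le B$.*
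2. *For every $w$ with $p_w\ge\theta/s$, each $G$ among $U_w,f_w,F_{a,w},K_{a,w},e_{a,w}$ satisfies $1/B\le\operatorname{gm}(G)\le\|G\|\le\|G\|_4\le B$.*

From now on, a failure probability means the probability that an assertion fails while the event of Lemma 5.2 holds.

### 5.2 Simulating Access to Subformulas

Let $q=2^L$ be the least power of two that is at least $4s^2B^{10}/(\eta\delta^2)$, and put $H=qB$. A set is *small* if it has at most $L$ elements, and *large* otherwise. A node is small or large according to its scope.

For each $Y\subseteq[n]$, take independent uniform assignments $z_{Y,1},\dots,z_{Y,q}$ to the variables outside $Y$, and put $\varphi_{Y,j}=f(\cdot,z_{Y,j})$. The algorithm draws these only when it needs them.

**Lemma 5.3.** *Except with probability $3\eta$, for every piece $F$ of a large heavy node there is $\alpha\in\mathbb R^q$ such that, with $Y$ the scope of $F$,*
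$$\sum_j|\alpha_j|\le H,\qquad\Big\|\sum_j\alpha_j\varphi_{Y,j}-F\Big\|\le\delta\|F\| .$$

The vectors $\alpha$ are used only in the analysis.

### 5.3 The Reconstruction Algorithm

The algorithm relies on the following theorem, proved in Section 5.4.

**Theorem 5.4 (Listing the partitions).** *There is a polynomial time algorithm $\texttt{LIST}$ that outputs a family $\mathcal F$ of at most $m$ nonempty sets, where $m$ is polynomial. Except with probability $3\eta$, the family contains $[n]$ and the scope of every piece of every heavy node. In particular, it contains the scope of every heavy node.*

Put $\Lambda=mqB/\eta$ and $\lambda=\delta/(2sB^2H^3)$. For each $Y\in\mathcal F$ we build a *dictionary* $D_Y$ of at most $q$ polynomials in the variables of $Y$.

**Algorithm** $\texttt{RECONSTRUCT}$

*Step 1 (Finding scopes):* If $n\le L$, interpolate $f$ and stop. Otherwise obtain $\mathcal F$ from $\texttt{LIST}$.

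*Step 2 (Small sets):* For small $Y\in\mathcal F$, let $D_Y$ consist of all multilinear monomials on $Y$.

*Step 3 (Large sets):* Process the large $Y\in\mathcal F$ in order of size.

(a) For every partition of $Y$ into two or three members of $\mathcal F$, form all products of one dictionary element from each part. Call these products the *features* of $Y$.

(b) Let $\Omega_Y$ be the set of points $x$ with $|\chi(x)|\le\Lambda$ for all $\chi\in D_{Y'}$ and all $Y'\in\mathcal F$ with $Y'\subsetneq Y$.

(c) For a vector $b$ indexed by the features $\pi$, let $Tb=\mathbf 1_{\Omega_Y}\sum_\pi b_\pi\pi$. For each $j\le q$, the ridge regression of $\varphi_{Y,j}$ on the features is
$$b_j=(T^*T+\lambda^2I)^{-1}T^*\varphi_{Y,j}.$$
Using fresh samples, compute $\tilde b_j$ with $\|T(\tilde b_j-b_j)\|\le\lambda$.

(d) Let $D_Y$ consist of the polynomials $\chi_{Y,j}=\sum_\pi\tilde b_{j,\pi}\pi$, for $j\le q$. An empty sum is zero.

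*Step 4:* Output the circuit for $g=\chi_{[n],1}$.

The sets $\Omega_Y$ serve only to choose the coefficients and do not appear in the output. Each set has at most $(2mq)^3$ features, so the output is a syntactic multilinear circuit of polynomial size. Appendix B bounds the running time and the error, completing the proof of Theorem 2.2.

### 5.4 Listing the Partitions

For $j\in[n]$ and $P\subseteq[j]$, define
$$R_j(P)=\mathbb E_x\big[f(x)\,f(x^{[j]})\,f(x^P)\,f(x^{[j]\setminus P})\big].$$

**Lemma 5.5 (Parseval inequality for partitions).** *For every $j\in[n]$,*
$$\sum_{P\subseteq[j]}\mathbb E\,R_j(P)^2\ \le\ \mathbb Ef(1,\dots,1)^8\ \le\ 500 .$$

The proof starts from an expansion over pairings, a device familiar from random tensor networks [HNQ+16].

*Proof.* Index eight points $y^\sigma$ by $\sigma\in\mathbb F_2^3$. A *pattern* is a tuple $M=(M_1,\dots,M_n)$ of perfect matchings of $\mathbb F_2^3$. The points *respect* $M$ if $y^\sigma_t=y_t^{\sigma'}$ whenever $\{\sigma,\sigma'\}\in M_t$. We claim that there are numbers $\mu(M)\ge0$, not depending on the points, with
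$$\mathbb E\prod_\sigma f(y^\sigma)=\sum_M\mu(M)\,\mathbf 1[\text{the points respect }M].\tag{2}$$

A *parse tree* selects one pair at the root and continues recursively in both of its members. It reaches exactly one leaf for each variable. The polynomial $f$ is the sum, over parse trees, of the product of these leaves and of the selected constants $c_u\gamma_u$.

Fix eight parse trees and apply Lemma 4.1 to the leaves, one variable at a time. Two leaf values have covariance $1$ if they come from the same leaf at the same input, and $0$ otherwise. So a pattern $M$ contributes exactly when the points respect it and, for each $t$, trees matched by $M_t$ reach the same leaf for $x_t$.

Suppose the second condition holds. For $t\in X_u$, a tree selects the pair $\{u,\bar u\}$ exactly when its leaf for $x_t$ lies in the subtree of $u$. Every pair is therefore selected by an even number of the eight trees, and the product of all their constants is a square. Summing over the trees and averaging over the multipliers proves (2). Taking all points equal gives $\sum_M\mu(M)=\mathbb Ef(1,\dots,1)^8$.

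Now let $Q$ be a uniform subset of $[n]$, and add sets modulo 2. Then
$$R_j(P)^2=\mathbb E_{x,Q}\prod_{\sigma\in\mathbb F_2^3}f\big(x^{\sigma_1[j]+\sigma_2P+\sigma_3Q}\big).$$
Fix $M$. Whether these points respect $M_t$ depends only on the membership bits $P_t,Q_t$. For $t\le j$, take any edge of $M_t$, and let $\nu\ne0$ be the difference of its endpoints. Respecting this edge means
$$\nu_1+\nu_2P_t+\nu_3Q_t=0,$$
which holds for at most two of the four values of $(P_t,Q_t)$. Summing over $P_t$ and averaging over $Q_t$ thus gives a factor of at most $1$. For $t>j$ we only average over $Q_t$, which also gives at most $1$.

Hence $\sum_P\Pr_Q[\text{the points respect }M]\le1$ for every $M$. The lemma follows from (2) and Lemma 5.1. ∎

Put $\beta=\eta/(8s^3)$ and $\tau=\beta^4B^{-8}$.

**Lemma 5.6.** *Except with probability $\eta$, we have $|R_j(Y\cap[j])|\ge\tau$ for every $j$ and every scope $Y$ of a piece of a heavy node.*

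*Proof.* Fix a heavy node $w$, a piece of it with scope $Y$, and $j$. Put $P=Y\cap[j]$. For any $t\in X_w$, the leaves for $x_t$ in the subtree of $w$ have weights summing to $p_w$. One of them, $\ell$, therefore has $p_\ell\ge\theta/s$.

The variable $r=\|f_\ell\|$ has density $2re^{-r^2}\le1$. It is independent of $f_\ell/r$ and of all other random choices. Condition on those. Since $f=r\cdot(U_\ell/r)+(f-U_\ell)$, the quantity $R_j(P)$ is a polynomial in $r$ of degree at most four. Its coefficient of $r^4$ is
$$\kappa=r^{-4}\,\mathbb E_x\big[U_\ell(x)\,U_\ell(x^{[j]})\,U_\ell(x^P)\,U_\ell(x^{[j]\setminus P})\big].$$

The polynomial $U_\ell$ factors across $Y$, so $U_\ell(x)U_\ell(x^{[j]})=U_\ell(x^P)U_\ell(x^{[j]\setminus P})$. The integrand is thus nonnegative and equals the product of the four absolute values. By Jensen's inequality, $\kappa\ge r^{-4}\operatorname{gm}(U_\ell)^4$. This is almost surely positive, and it is at least $B^{-8}$ on the event of Lemma 5.2.

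Except with probability $8\beta$, the number $r$ is at distance at least $\beta$ from all four complex roots, and then $|R_j(P)|\ge\kappa\beta^4$. A union bound over at most $s^3$ choices of the piece and of $j$ finishes the proof. ∎

*Proof of Theorem 5.4.* Let $m=1+\lceil4500n/(\eta\tau^2)\rceil$. The algorithm $\texttt{LIST}$ starts from $\mathcal F_0=\{\emptyset\}$. At stage $j$, for each $P\in\mathcal F_{j-1}$, it estimates $R_j(P)$ and $R_j(P\cup\{j\})$ to within $\tau/3$. It keeps in $\mathcal F_j$ the sets whose estimate has absolute value at least $2\tau/3$, and aborts if $|\mathcal F_j|\ge m$. It returns $(\mathcal F_n\setminus\{\emptyset\})\cup\{[n]\}$.

By Hölder's inequality, the product defining $R_j(P)$ has second moment at most $\|f\|_8^8\le B^8$. By Chebyshev's inequality, polynomially many samples make all of the at most $2nm$ estimates accurate, except with probability $\eta$.

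By Lemma 5.5, we have $\sum_j\sum_PR_j(P)^2\le500n/\eta$, except with probability $\eta$. Each retained set has $|R_j(P)|\ge\tau/3$, so the algorithm does not abort. By Lemma 5.6, every prefix of every required scope is retained. ∎

## A Proofs for Sections 2 and 5

### A.1 Proof of Proposition 2.3

We adapt the interval construction of Raz and Yehudayoff [RY08]. At a node with $k\ge2$ variables, order the scope cyclically and use all $k/2$ partitions into two opposite arcs of length $k/2$. Repeat partitions if needed to reach 64 pairs, and use equal constants. The size is $n^{O(\log n)}$.

Fix an equipartition $(Y,Z)$. The partial derivative matrix is the matrix of coefficients of $f$, with rows indexed by monomials in $Y$ and columns by monomials in $Z$. Its determinant is a polynomial in the Gaussians, so it suffices to make it nonzero at one point. Set all multipliers to $1$. We show by induction that every node whose scope is split evenly by $(Y,Z)$ can attain full rank.

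For $k=2$, choose the leaves so that $f_v=1+x_tx_{t'}$. For $k\ge4$, slide an arc around to its opposite. Its number of $Y$-variables moves from some $i$ to $k/2-i$ in steps of at most one, so it equals $k/4$ at some position. Keep the corresponding pair, and set the leaves under all other pairs to zero. Both members of the kept pair can attain full rank, and rank is multiplicative on disjoint variables. ∎

### A.2 Proof of Lemma 5.1

Part 1 holds at a leaf, where the expectation is $(1+x_tx'_t)/2$. It follows in general by induction, since distinct summands are independent and have mean zero.

For part 2, fix $x$ and $t\in X_v$, and condition on everything except the leaves with scope $\{t\}$. Then $f_v(x)$ is a centered Gaussian with some variance $V_v$. At a leaf $V_v=1$. At an internal node, name the members of the $i$th pair so that $t\in X_{u_i}$. Then
$$V_v=\sum_i\omega_iW_i,\qquad \omega_i=c_{u_i}^2,\qquad W_i=\gamma_{u_i}^2V_{u_i}\cdot f_{\bar u_i}(x)^2,$$
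and the $W_i$ are independent. We prove by induction, for all $v$ and $t\in X_v$, that $V=V_v$ satisfies
$$\mathbb EV=1,\quad\mathbb EV^2\le\tfrac54,\quad\mathbb EV^3\le2,\quad\mathbb EV^4\le4.6,\quad\mathbb EV^{-1/4}\le50.\tag{3}$$

A standard Gaussian $\gamma$ has fourth, sixth and eighth moments $3,15,105$. It also has $\mathbb E|\gamma|^{-1/2}<2$ and $\Pr[|\gamma|\ge1/4]\ge0.8$. By the Paley–Zygmund inequality, (3) gives $\Pr[V\ge1/16]\ge0.7$. So (3) implies that both $Z=V$ and $Z=\gamma^2V$, with $\gamma$ independent of $V$, have mean $1$ and satisfy
$$\mathbb EZ^2\le4,\quad\mathbb EZ^3\le30,\quad\mathbb EZ^4\le500,\quad\mathbb EZ^{-1/4}\le100,\quad\Pr[Z\ge2^{-8}]\ge\tfrac12.\tag{4}$$
Since $f_v(x)^2$ has the law of $\gamma^2V_v$, part 2 follows from (3).

In the inductive step, each $W_i$ is a product of two independent variables of mean $1$ satisfying (4). Also $\sum_i\omega_i^r\le64^{1-r}$. Grouping terms according to which indices coincide gives
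$$\mathbb EV^2\le1+\frac{16}{64},\qquad \mathbb EV^3\le1+\frac{3\cdot16}{64}+\frac{900}{64^2}<2,$$
$$\mathbb EV^4\le1+\frac{6\cdot16}{64}+\frac{3\cdot16^2+4\cdot900}{64^2}+\frac{500^2}{64^3}<4.6 .$$

Finally, $\mathbb EV^{-1/4}$ is convex in $\omega$. The vertices of the polytope $\{0\le\omega_i\le1/64,\ \sum\omega_i=1\}$ are uniform on 64 indices, so we may assume that $V$ is the average of $W_1,\dots,W_{64}$. Each $W_i$ is at least $2^{-16}$ with probability at least $1/4$. If this happens for some $i\ge2$, use $V\ge W_i/64$. Otherwise use $V\ge W_1/64$. This gives
$$\mathbb EV^{-1/4}\le64^{1/4}\big(16+(3/4)^{63}\cdot100^2\big)<50 .\qquad∎$$

### A.3 Proof of Lemma 5.2

Each $G$ is a product of some of the $2d+1$ independent factors of $U_w$. By Lemma 5.1 and the bound $64^d\le1/p_w$, for every $x$,
$$\mathbb EG(x)^4\le4^{2d+1}\le4/p_w,\qquad\mathbb E|G(x)|^{-1/2}\le100\cdot200^d\,p_w^{-1/4}\le100/p_w^2 .$$
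There are at most $3s^2$ functions $G$, and $1/p_w\le s/\theta$. Also $\mathbb E\|f\|_8^8\le500$. Now average over $x$ and apply Markov's inequality, a union bound and (1). ∎

### A.4 Proof of Lemma 5.3

Let $w$ be large and heavy, and put $\Delta=f-U_w$. Since $f_w$ has mean zero and is independent of $\Delta$ and $U_w/f_w$, we have $\mathbb E\|\Delta\|^2=1-p_w\le1$. Let $\zeta_w$ be the average of $\Delta f_w$ over the coordinates in $X_w$. By independence and Lemma 5.1(1),
$$\mathbb E\|\zeta_w\|^2=2^{-|X_w|}\,\mathbb E\|\Delta\|^2\le1/q .$$
Hence $\|\zeta_w\|^2\le s/(\eta q)$ for all such $w$, except with probability $\eta$.

Let $F$ be a piece of $w$ with scope $Y$. Write $U_w=F(y)K(z)$ and $K=K'f_w$, and define $\psi(y)=\mathbb E_z[f(y,z)K(z)]/\|K\|^2$. Then $\psi-F$ is the average of $K'\zeta_w/\|K\|^2$ over the variables outside $Y\cup X_w$. By Cauchy–Schwarz,
$$\|\psi-F\|\le\frac{\|K'\|\,\|\zeta_w\|}{\|K\|^2}=\frac{\|\zeta_w\|}{\|K\|\,\|f_w\|}\le B^2\|\zeta_w\| .$$

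Put $\alpha_j=K(z_{Y,j})/(q\|K\|^2)$. For a fixed formula, $\sum_j\alpha_j\varphi_{Y,j}$ is an average of $q$ independent unbiased estimates of $\psi$. Taking expectations over the $z_{Y,j}$ only,
$$\mathbb E\Big\|\sum_j\alpha_j\varphi_{Y,j}-\psi\Big\|^2\le\frac{\|f\|_4^2\|K\|_4^2}{q\|K\|^4}\le\frac{B^8}q,\qquad\mathbb E\sum_j|\alpha_j|\le\frac1{\|K\|}\le B .$$
Except with probability $2\eta$, neither quantity exceeds $s^2/\eta$ times its bound for any piece. Then $\sum_j|\alpha_j|\le s^2B/\eta\le H$, and the total error is at most $2sB^4/\sqrt{\eta q}\le\delta/B\le\delta\|F\|$. ∎

## B Analysis of RECONSTRUCT

Assume $n>L$, since otherwise Step 1 succeeds with at most $q$ queries. Assume also the conclusions of Lemma 5.2, Lemma 5.3 and Theorem 5.4.

### B.1 Running Time and Truncation

Given $f$, the restrictions are independent of $\mathcal F$. By Markov's inequality, except with probability $\eta$,
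$$\sum_{Y\in\mathcal F}\sum_j\|\varphi_{Y,j}\|^2\le mqB^2/\eta.\tag{5}$$

Membership in $\Omega_Y$ is decided by evaluating the circuit built so far. Every feature is bounded by $\Lambda^3$ on $\Omega_Y$. So the entries of $T^*T$ and $T^*\varphi_{Y,j}$ are means of samplable variables with polynomially bounded second moments. The operator norms of $T$ and $(T^*T+\lambda^2I)^{-1}$ are polynomially bounded too. Estimating the entries to inverse polynomial accuracy therefore suffices for Step 3(c). Polynomially many samples achieve this for all $Y$, except with probability $\eta$.

For the same reason, the coefficients can be rounded to dyadic numbers of $O(\log(s/\varepsilon))$ bits, and blackbox answers are needed only to that precision. A parse tree of the circuit uses at most $2n$ constants, so the values of the circuit have polynomial bit length. The running time is thus polynomial.

Define $\Omega_Y$ for small $Y$ by the same rule, so that it is the whole cube, and write $\|G\|_Y=\|\mathbf 1_{\Omega_Y}G\|$. Membership in $\Omega_Y$ depends only on the coordinates in $Y$, and $\Omega_Y\subseteq\Omega_{Y'}$ when $Y'\subseteq Y$. Consequently, if sets $Y_i\in\mathcal F$ partition $Y$ and $G_i$ depends only on $Y_i$, then
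$$\Big\|\prod_iG_i\Big\|_Y\le\prod_i\|G_i\|_{Y_i}.\tag{6}$$

For large $Y$, put $\Pi=T(T^*T+\lambda^2I)^{-1}T^*$. The singular value decomposition of $T$ shows that $0\preceq\Pi\preceq I$ and that $(I-\Pi)T$ has operator norm at most $\lambda$. Step 3(c) guarantees
$$\|\mathbf 1_{\Omega_Y}\chi_{Y,j}-\Pi\varphi_{Y,j}\|\le\lambda,\tag{7}$$
so $\|\chi_{Y,j}\|_Y\le\|\varphi_{Y,j}\|+1$.

If $x\notin\Omega_{[n]}$, take a minimal $Y$ with a dictionary element exceeding $\Lambda$ in absolute value at $x$. Then $Y$ is large and $x\in\Omega_Y$. By (5),
$$\Pr_x[x\notin\Omega_{[n]}]\le\Lambda^{-2}\sum_{Y\text{ large}}\sum_j\|\chi_{Y,j}\|_Y^2\le\frac{4mqB^2}{\eta\Lambda^2}\le\frac\varepsilon2 .\tag{8}$$

### B.2 One Regression Step

A *target* is $f$ itself, a piece of a large heavy node, or $f_v$ for a small heavy node $v$. Each target $F$ has its scope $Y$ in $\mathcal F$ and satisfies $1/B\le\|F\|\le B$. We assign to it a combination $\hat F$ of the elements of $D_Y$, with coefficients of $\ell_1$-norm at most $H$.

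- If $Y$ is small, take $\hat F=F$. Its coefficients have $\ell_1$-norm at most $\sqrt q\,B$.
- If $F=f$, take $\hat F=\chi_{[n],1}=g$, corresponding to $\alpha=(1,0,\dots,0)$.
- Otherwise take $\hat F=\sum_j\alpha_j\chi_{Y,j}$, with $\alpha$ from Lemma 5.3.

**Lemma B.1.** *Let $F$ be a target with large scope $Y$, and let $h=\sum_\pi b_\pi\pi$ be a combination of features of $Y$ with $\sum_\pi|b_\pi|\le sBH^3$. Then*
$$\|\hat F-F\|_Y\le2\delta\|F\|+\|h-F\|_Y .$$

*Proof.* By (7) and the choice of $\alpha$, we have $\|\mathbf 1_{\Omega_Y}\hat F-\Pi F\|\le\lambda H+\delta\|F\|$. Put $F'=\mathbf 1_{\Omega_Y}F$. Then $\Pi F=\Pi F'$, and
$$\|(I-\Pi)F'\|\le\|F'-Tb\|+\|(I-\Pi)Tb\|\le\|h-F\|_Y+\lambda sBH^3 .$$
Add the two bounds and use $\lambda(H+sBH^3)\le\delta/B\le\delta\|F\|$. ∎

Let $\rho(F)=\|\hat F-F\|_Y/\|F\|$ be the relative error of a target. Put $F^\circ=\hat F$ if $\rho(F)\le1$, and $F^\circ=0$ otherwise. In both cases,
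$$\|F^\circ-F\|_Y\le\rho(F)\|F\|,\qquad\|F^\circ\|_Y\le2\|F\|.\tag{9}$$

### B.3 Accumulation of the Errors

Call a large node *exposed* if it is the root or its partner is large. If $a$ is exposed and heavy, then $f_a$ is a target. Lemma 5.3 does not cover a large node with a small partner, so we expand past such nodes.

The *chain* of an exposed node $a$ consists of $a$ and all nodes reached from it by repeatedly passing to a large child with a small partner. A pair of children of a chain node is *terminal for $a$* if its members are both large or both small. Expanding along the chain gives
$$f_a=\sum_{\{u,\bar u\}\text{ terminal for }a}e_{a,u}\,F_{a,w}\,f_u\,f_{\bar u},\tag{10}$$
where $w$ is the parent of $u$ and $F_{a,a}=1$. Each pair is terminal for at most one exposed node.

We first claim that every heavy $w\ne a$ in the chain satisfies
$$\rho(F_{a,w})\le2\delta n.\tag{11}$$
If the scope of $F_{a,w}$ is small, the error is zero. Otherwise the parent $v$ of $w$ is not $a$, and $F_{a,w}=F_{a,v}f_{\bar w}$ with $\bar w$ small and heavy. Apply Lemma B.1 with $h=F_{a,v}^\circ f_{\bar w}$. By (6) and (9), we get $\rho(F_{a,w})\le2\delta+\rho(F_{a,v})$. Every path has length less than $n$, which proves (11).

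Now let $a$ be exposed and heavy. Form $h$ from (10) by dropping the light pairs and replacing each remaining $F_{a,w},f_u,f_{\bar u}$ by $F_{a,w}^\circ,f_u^\circ,f_{\bar u}^\circ$. The factor $F_{a,a}=1$ is left as it is. Then $h$ satisfies the hypothesis of Lemma B.1. Writing $F=F_{a,w}$, we have
$$F^\circ f_u^\circ f_{\bar u}^\circ-Ff_uf_{\bar u}=(F^\circ-F)f_u^\circ f_{\bar u}^\circ+F(f_u^\circ-f_u)f_{\bar u}^\circ+Ff_u(f_{\bar u}^\circ-f_{\bar u}).$$
By (6), (9) and (11), each retained term has relative error at most $8\delta n+2\rho(f_u)+2\rho(f_{\bar u})$.

Put $N_v=\|U_v\|$. The term of $\{u,\bar u\}$ in (10) has norm $\|f_a\|N_u/N_a$, and $N_u=N_{\bar u}$. For heavy $v$ that is exposed or small, put $E_v=N_v\,\rho(f_v)$, which is zero when $v$ is small. Lemma B.1 gives
$$E_a\le2\delta N_a+\sum_{\text{heavy}}\big(8\delta nN_u+2E_u+2E_{\bar u}\big)+\sum_{\text{light}}N_u,$$
where both sums range over pairs terminal for $a$.

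Multiply by $2^{d(a)}$ and add over all heavy exposed $a$. Each non-root $E_u$ occurs at most once on the right, with coefficient at most $2^{d(u)}$, so it cancels against the left. What remains is
$$\|g-f\|_{[n]}=E_{\rm root}\le10\delta n\sum_v2^{d(v)}N_v+\sum_{v\text{ light}}2^{d(v)}N_v.\tag{12}$$

Since $\mathbb EN_v\le p_v^{1/2}$ and $2^{d(v)}\le p_v^{-1/6}$, the right side of (12) has expectation at most
$$10\delta ns+s\theta^{1/3}\le\eta\varepsilon^2/2 .$$
So $\|g-f\|_{[n]}\le\varepsilon^2/2$, except with probability $\eta$. Together with (8), this gives
$$\Pr_x\big[|g(x)-f(x)|>\varepsilon\big]\le\frac\varepsilon2+\frac{\varepsilon^2}4\le\varepsilon .$$

The failure probabilities are $\eta$ for Lemma 5.2, $3\eta$ for Lemma 5.3, $3\eta$ for Theorem 5.4, $2\eta$ in Section B.1, and $\eta$ for (12). They total $10\eta=\varepsilon$, which proves Theorem 2.2. ∎
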